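# Learning Linear Separators under Bounded Noise in Polylogarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of adaptive access to the data are needed to learn a homogeneous linear separator when the label noise is close to $1/2$. Suppose each label is flipped with its own unknown probability, at most $(1-\beta)/2$. The known algorithms that run in time $\mathrm{poly}(d,1/\beta,1/\epsilon)$ take a number of sequential steps that is polynomial in $1/\beta$. We give a polynomial time statistical query algorithm with $\mathrm{polylog}(1/\beta)\cdot\log(1/\epsilon)$ rounds, for every isotropic log-concave marginal. Under Tsybakov noise it takes $\mathrm{polylog}(1/\epsilon)$ rounds, where earlier algorithms take $\mathrm{poly}(1/\epsilon)$. Both problems can therefore be solved in polylogarithmic parallel time. This remains true if the marginal is only within a polynomial factor of a log-concave one.

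We also show that $\Omega(\log^{1/3}(1/\beta))$ rounds are necessary for polynomial statistical query algorithms, even to obtain constant correlation with the target under a Gaussian marginal. So at constant accuracy the round complexity is $\log^{\Theta(1)}(1/\beta)$.

## 1 Introduction

**Overview** Awasthi, Balcan, Haghtalab and Urner [1] gave the first efficient algorithm for learning linear separators to arbitrarily small excess error under bounded (Massart) noise. It solves $O(\log\frac1\epsilon)$ convex programs in shrinking bands around the current guess, and it tolerates a flip probability of about $10^{-6}$. Later work reached every flip probability $(1-\beta)/2<1/2$ in fully polynomial time [11, 26, 27, 28]. It also reached Tsybakov noise, where the flip probability can be arbitrarily close to $1/2$ [8].

These later algorithms are long sequential processes. Their number of steps is polynomial in $1/\beta$, or in $1/\epsilon$ under Tsybakov noise. We show that a polylogarithmic number of steps is enough.

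**Motivation** The number of adaptive rounds determines how often an active learner must wait for its annotators, and how often a private protocol must contact its users. It also governs how well an algorithm runs in parallel. Under random classification noise and a Gaussian marginal, one round suffices at every noise rate, because the vector $\mathbb E[yx]$ computed by the Average algorithm [24] points at the target.

Massart noise destroys this symmetry [1], and near noise rate $1/2$ the damage is severe. Let $x$ be Gaussian with target $\mathrm{sign}(x_1)$. Leave the labels clean where $|x_1|\le\sqrt\beta$ and $x_1x_2>0$, and flip them with probability $(1-\beta)/2$ elsewhere. Then $\mathbb E[yx_1]=\Theta(\beta)$ and $\mathbb E[yx_2]=\Theta(\sqrt\beta)$, so Average has correlation only $O(\sqrt\beta)$ with the target. Accumulating such weak directions takes polynomially many steps. For black-box boosting this cost is unavoidable, even with parallel calls to the weak learner [21]. One might therefore expect learning at high noise to be inherently sequential.

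**Our Results** Theorem 1 shows otherwise. It gives a polynomial time statistical query algorithm whose number of rounds is polylogarithmic in $1/\beta$ and $1/\epsilon$ and independent of the dimension. To our knowledge, this yields the first learner for Tsybakov noise, or for Massart noise with inverse polynomial $\beta$, that uses polynomial work and polylogarithmic parallel time. It also yields active learners with few batches and locally private protocols with few rounds.

The main new ingredient is a second kind of localization, carried out inside the band. We reweight the examples so as to make the *labels as unbalanced as possible*. Noise that pulls Average away from the target helps this process, because it exposes a direction in which the imbalance grows. The imbalance grows geometrically, so the process soon stops. When it does, one of two things holds:

- the reweighted Average has correlation $1/\mathrm{polylog}(1/\beta)$ with the target; or
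- the target is close to a known subspace that is small enough to search exhaustively.

Theorem 3 shows that a polylogarithmic dependence on $1/\beta$ cannot be avoided, even if we ask only for constant correlation with the target.

**Related Work** Localization to a band comes from [3, 4]. The algorithm of [2] keeps $O(\log\frac1\epsilon)$ stages for every $\beta$, but the exponent of its running time grows with $1/\beta$. The fully polynomial algorithms [11, 26, 27, 28] are stochastic first-order methods. The Tsybakov learner of [8] combines online gradient descent with an iterative search for certificates. Without distributional assumptions, the accelerated parallel learner of [21] for margin $\rho$ takes about $1/\rho$ steps. Dagan and Feldman [6] rule out efficient one-round statistical query learning of large-margin classifiers, and ask what a few rounds can do. We study that question for noisy labels and structured marginals.

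Several of our tools are borrowed. Reweighted averages of $yx$ are used as valid constraints in [8], which also uses the first two label-weighted moments in a band. Multiplying weights by quadratics is familiar from spectral outlier removal [3, 17], and our potential argument is a form of density increment. Our selection step is a Scheffé-type tournament [7]. The lower bound combines moment matching along hidden directions [9, 10, 12] with Nemirovski's idea of revealing one direction per round [23].

## 2 Preliminaries

Examples $(x,y)\in\mathbb R^d\times\{-1,1\}$ come from a distribution $\tilde D$ with marginal $D$. We assume that $D$ is *$\Gamma$-nearly log-concave*: its density lies between $p/\Gamma$ and $\Gamma p$ for some unknown isotropic (mean zero, identity covariance) log-concave density $p$. The Gaussian and the suitably scaled uniform distribution on a ball have $\Gamma=1$.

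Write $f(x)=\mathbb E[y\mid x]$. We assume that there are a unit vector $w^*$ and known parameters $\alpha,\beta\in(0,1]$ such that

$$f(x)\,(w^*\cdot x)\ge0\ \text{ for all }x,\qquad \mathbb E\big[|f(x)|\,\mathbf 1_A(x)\big]\ge\beta\,D(A)^{1/\alpha}\ \text{ for all measurable }A. \tag{1}$$

Massart noise [22], meaning $|f|\ge\beta$, is the case $\alpha=1$. Tsybakov noise [25] means $\Pr[|f|\le t]\le Ct^{\alpha/(1-\alpha)}$ for all $t$. It implies (1) with $\beta=\frac12(2C)^{-(1-\alpha)/\alpha}$: choose $t$ so that the right side equals $D(A)/2$.

Our goal is a vector $w$ with $\Pr[\mathrm{sign}(w\cdot x)\ne\mathrm{sign}(w^*\cdot x)]\le\epsilon$. Such a $w$ has excess error at most $\epsilon$.

A *statistical query* [15] is a function $q(x,y)\in[-1,1]$. The oracle returns $\mathbb E q$ up to an additive error called the *tolerance*. In each *round* the algorithm submits a batch of queries, which may depend only on answers from earlier rounds.

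For a unit vector $w$ and $\tau\in(0,1]$, let $A=I+(\tau^{-1}-1)ww^\top$. The *stretched band* $\tilde D_{w,\tau}$ is the law of $(Ax,y)$ conditioned on $|w\cdot x|\le\tau$. Its target is $A^{-1}w^*/\|A^{-1}w^*\|$.

Logarithms are natural, matrix norms are operator norms, and $P_U$ is the orthogonal projection onto $U$. The letters $c,C$ denote absolute constants that may change from line to line.

## 3 A Round-Efficient Algorithm for Massart and Tsybakov Noise

Let $C_\alpha$ be a sufficiently large constant depending only on $\alpha$, and put

$$L=\Big\lceil C_\alpha\Big(1+\log\frac\Gamma\beta+(1-\alpha)\log\frac1\epsilon\Big)\Big\rceil .$$

For fixed $\alpha$, the quantity $e^L$ is polynomial in $\Gamma$, $1/\beta$ and $1/\epsilon$. Under Massart noise, $L$ does not depend on $\epsilon$.

**Theorem 1.** *Let $D$ be $\Gamma$-nearly log-concave, let (1) hold, and let $\epsilon\in(0,1)$. Algorithm 2 makes $O(L^{19}\log(2\Gamma/\epsilon))$ rounds of statistical queries with tolerance $\epsilon/\mathrm{poly}(d,e^L)$. Each round takes $\mathrm{poly}(d,e^L)$ queries and arithmetic operations. The output disagrees with $w^*$ with probability at most $\epsilon$.*

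**Corollary 2.** *For fixed $\alpha$, the same accuracy is achieved with probability $1-\delta$ in each of the following models.*

1. *From random examples, with $\mathrm{poly}(d,\Gamma,\frac1\beta,\frac1\epsilon,\log\frac1\delta)$ samples and work, in parallel time $\mathrm{polylog}\big(\frac{d\Gamma}{\beta\epsilon\delta}\big)$.*
2. *Under local differential privacy, with polynomially many users who each send one bit, and the number of rounds of Theorem 1.*
3. *For Massart noise, by an active learner that requests $\mathrm{poly}(d,\Gamma/\beta)\cdot\log\frac2\epsilon\cdot\log\frac{2\log(4/\epsilon)}{\delta}$ labels in $\mathrm{polylog}(2\Gamma/\beta)\cdot\log\frac2\epsilon$ batches.*

The algorithm has two levels. Algorithm 1 receives a stretched band and returns a direction weakly correlated with its target. Algorithm 2 takes a small step in that direction and narrows the band.

Let $C_0\ge1$ be the absolute constant of Lemma 1 below. The parameters are

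$$s=\frac1{200},\quad R=12C_0L,\quad \kappa=\frac sR,\quad \lambda=\frac{\kappa^2}{250L^2},\quad \gamma=\frac{\lambda}{200R^2},\quad \xi=e^{-10L}.$$

Thus $\lambda=\Theta(L^{-4})$ and $\gamma=\Theta(L^{-6})$. Because $C_\alpha$ is large, $e^{-L}$ is negligible against the fixed powers of $1/L$ that appear below. We use this without further comment.

For a weight function $T:\mathbb R^d\to[0,1]$, define

$$Z=\mathbb E[T],\quad \Phi=\mathbb E[Ty],\quad g=\mathbb E[Tyx],\quad \Sigma=\frac{\mathbb E[Txx^\top]}{Z},\quad M=\frac{\mathbb E[Tyxx^\top]}{\Phi}.$$

One round of queries estimates each of these five expectations to within $\xi$ in norm, with symmetric estimates for the matrices. Hats denote the resulting estimates.

> **Algorithm 1: Weak Direction**
>
> 1. Set $T\equiv1$. Repeat the following, with new estimates each time.
>    - (a) *Tilt.* If $\|\hat g\|\ge6R|\hat\Phi|$, let $v=\hat g/\|\hat g\|$. Multiply $T(x)$ by $\frac12(1+v\cdot x/R)$ clipped to $[0,1]$.
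>    - (b) *Squeeze.* Otherwise, if some unit $v$ has $v^\top(\hat\Sigma/4-\hat M)v\ge\lambda$, multiply $T(x)$ by $\max\{0,\,1-(v\cdot x)^2/R^2\}$.
>    - (c) Otherwise, leave the loop.
> 2. Let $h_1=\hat g/(6R|\hat\Phi|)$.
> 3. Let $U$ be the span of the eigenvectors of $\hat\Sigma$ with eigenvalue below $L^{-2}$. Let $N$ be a $\kappa/2$-net of the unit sphere of $U$. For all $v,v'\in N$, estimate to within $\xi$
> $$J(v,v')=\mathbb E\big[y\,\mathbf 1\{v\cdot x>s,\ v'\cdot x<-s\}\big].$$
> Let $h_2$ be any $v\in N$ with $\hat J(v,v')\ge-e^{-L}/2$ for all $v'\in N$. If there is none, let $h_2=0$.
>
> **Output:** $h=(h_1+6\gamma h_2)/2$.

Appendix A gives an absolute constant $C_1$ such that every unit $w$ disagrees with $w^*$ with probability at most $C_1\Gamma\|w-w^*\|$.

> **Algorithm 2: Learning in Few Rounds**
>
> **Parameters:** $r_t=\sqrt2\,(1-\gamma^2/36)^{t/2}$ and $\tau_t=\gamma r_t/6$.
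>
> 1. Run Algorithm 1 on $\tilde D_{e_1,1}$, and normalize its output to get $w_0$.
> 2. For $t=0,1,\dots$, while $r_t>\epsilon/(C_1\Gamma)$:
>    - (a) Run Algorithm 1 on $\tilde D_{w_t,\tau_t}$ to get $h$. Let $h_\perp=h-(h\cdot w_t)w_t$.
>    - (b) Normalize $w_t+\tau_th_\perp$ to get $w_{t+1}$.
>
> **Output:** the last vector $w_t$.

**Overview of the analysis:** Let $a$ be the target in the stretched band. By (1), $a\cdot g=\mathbb E[T|f|\,|a\cdot x|]\ge0$ for every weight $T$. Relative to $|\Phi|$, the vector $g$ can be a poor direction for two reasons. It may be very long, or the weighted signal $T|f|$ may sit very close to the hyperplane $a\cdot x=0$.

Tilting responds to the first problem, and squeezing to the second. Both increase the potential $\Phi^2/Z$, which never exceeds $1$. When neither applies, the signal is about as spread out as the weight itself, in every direction. So either $g$ is a good direction, or the weight is concentrated near the hyperplane.

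In the latter case, $a$ is a direction of small second moment. A weight of total mass $e^{-O(L)}$ has only $O(L/\log L)$ orthogonal directions of that kind. A $1/\mathrm{poly}(L)$-net of their span therefore has size $e^{O(L)}$, which is polynomial.

### Proof of Theorem 1 and supporting lemmas

The first lemma collects everything we need about the band. It is proved in Appendix A.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $w$ be a unit vector and let $\gamma\epsilon/(6C_1\Gamma)\le\tau\le1$. Then $\tilde D_{w,\tau}$, with its target $a$ and its regression function $f$, satisfies:*

- *(R0) $f(x)(a\cdot x)\ge0$ for all $x$.*
- *(R1) $\Pr[|v\cdot x|>t]\le e^{L-t/C_0}$ for all unit $v$ and $t\ge0$.*
- *(R2) $\Pr[\|P_Ux\|\le r]\le e^L(C_0r)^m$ for all $m\ge1$, $r>0$ and subspaces $U$ of dimension $m+1$.*
- *(R3) $\mathbb E\big[|f|\,\mathbf 1\{v\cdot x>s,\ a\cdot x<-2s\}\big]\ge e^{-L}$ for all unit $v$ with $v\cdot a\le\frac12$.*

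In Lemmas 2–5, Algorithm 1 runs on a distribution satisfying (R0)–(R3). Integrating (R1) gives, for every unit $v$,

$$\mathbb E\big[(1+(v\cdot x)^2)\,\mathbf 1\{|v\cdot x|>R\}\big]\le e^{-11L}\,(1+R^2+2C_0R+2C_0^2)\le\xi. \tag{2}$$

In particular, $\|\mathbb E[xx^\top]\|\le R^2+1$. Also, ignoring the clipping in a tilt or a squeeze changes the new values of $Z$ and $\Phi$ by at most $\xi$.

The next lemma shows that the loop is short and describes where it ends.

**Lemma 2.** *The loop makes $O(L^7)$ updates. At its end,*

$$Z\ge|\Phi|\ge e^{-3L},\qquad \|\hat\Sigma-\Sigma\|\le e^{-3L},\qquad M\succeq\Sigma/4-2\lambda I.$$

*Proof.* Let $\Psi=\Phi^2/Z$, so that $\Psi\le|\Phi|\le Z\le1$. Primes denote values after an update. Note that $Z'\le Z$.

*Tilts.* Consider a tilt with $\|\hat g\|\ge e^{-3L}$. We have $v\cdot g\ge\|\hat g\|-\xi$ and $|\Phi|\le\|\hat g\|/(6R)+\xi$. Hence

$$\Phi'\ \ge\ \frac{v\cdot g}{2R}-\frac{|\Phi|}2-\xi\ \ge\ \frac{5\|\hat g\|}{12R}-2\xi\ \ge\ \frac{2\|\hat g\|}{5R}\ \ge\ 2|\Phi|. \tag{3}$$

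So $\Psi'\ge4\Psi$. The condition $\|\hat g\|\ge e^{-3L}$ holds at any tilt with $\Psi\ge e^{-3L}$, since $\|\hat g\|\ge6R|\hat\Phi|$.

*The first iteration.* For $T\equiv1$, apply (R0), and (R3) with $v=-a$. This gives $\|g\|\ge a\cdot g\ge2se^{-L}$. If the first iteration tilts, then (3) gives $\Phi'\ge e^{-1.5L}$. If it does not, then $|\Phi|\ge\|\hat g\|/(6R)-\xi\ge e^{-1.5L}$ already. In either case $\Psi\ge e^{-3L}$ holds before step (b) is first reached.

*Accuracy.* Whenever $\Psi\ge e^{-3L}$, the denominators of $\Sigma$ and $M$ are at least $e^{-3L}$ in absolute value. The numerators have norm at most $R^2+1$. So both matrices are estimated to within $O(R^2\xi e^{6L})\le e^{-3L}$.

*Squeezes.* Suppose $\Psi\ge e^{-3L}$. Put

$$p=\frac{v^\top\Sigma v}{R^2}\ge0,\qquad q=\frac{v^\top Mv}{R^2},\qquad \Delta=\frac\lambda{R^2}.$$

The choice of $v$ gives $q\le p/4-\Delta+2e^{-3L}$. By (2),

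$$0\le\frac{Z'}Z\le1-p+e^{-7L},\qquad \frac{\Phi'}{\Phi}\ge1-q-e^{-7L}.$$

The first bound forces $p\le1+e^{-7L}$, so the right side of the second is positive. Using $(1-u)^2\ge1-2u$, we get

$$\Big(\frac{\Phi'}\Phi\Big)^2\ \ge\ 1-2q-2e^{-7L}\ \ge\ (1-p+e^{-7L})+\Delta\ \ge\ (1+\Delta)\frac{Z'}Z .$$

Thus $\Psi'\ge(1+\Delta)\Psi$.

It follows that $\Psi$ stays at least $e^{-3L}$, and that every update multiplies it by at least $1+\Delta$. So there are $O(L/\Delta)=O(L^7)$ updates. At the end $\hat M\succeq\hat\Sigma/4-\lambda I$, which gives the last claim. ∎

From now on, $T$ is the final weight. If it is not concentrated near the target hyperplane, then $h_1$ is a good direction.

**Lemma 3.** *We have $\|h_1\|\le1$ and $a\cdot h_1\ge-e^{-6L}$. If $a^\top\Sigma a\ge12\lambda$, then $a\cdot h_1\ge14\gamma$.*

*Proof.* The norm bound holds because the last iteration did not tilt. By (R0), $a\cdot g=\mathbb E[T|f|\,|a\cdot x|]\ge0$. So $a\cdot\hat g\ge-\xi$, and the second bound follows from Lemma 2.

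Now let $a^\top\Sigma a\ge12\lambda$. By Lemma 2, $a^\top Ma\ge\lambda$. By (2),

$$\lambda|\Phi|\ \le\ \big|\mathbb E[Tf\,(a\cdot x)^2]\big|\ \le\ \mathbb E[T|f|\,(a\cdot x)^2]\ \le\ R\,(a\cdot g)+\xi .$$

Hence $a\cdot\hat g\ge\lambda|\Phi|/(2R)$, and so $a\cdot h_1\ge\lambda/(14R^2)\ge14\gamma$. ∎

In the remaining case, the search in step 3 succeeds.

**Lemma 4.** *We always have $\dim U=O(L/\log L)$, and $N$ can be chosen of size $e^{O(L)}$. If $a^\top\Sigma a<12\lambda$, then $a\cdot h_2>\frac12$.*

*Proof.* Let $m=\lceil15L/\log L\rceil$, so that $m+1\le L$. Suppose $U$ contains a subspace $U'$ of dimension $m+1$. By Lemma 2, every unit $v\in U'$ has $v^\top\Sigma v\le2L^{-2}$. So $\mathbb E[T\|P_{U'}x\|^2]\le2Z/L$. Markov's inequality and $T\le1$ give

$$\Pr\big[\|P_{U'}x\|\le2/\sqrt L\,\big]\ \ge\ Z/2\ \ge\ e^{-3L}/2 .$$

But (R2) bounds this probability by $e^L(2C_0/\sqrt L)^m\le e^LL^{-0.4m}\le e^{-5L}$. This contradiction shows that $\dim U\le m$.

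For $N$, take a cubic grid in $U$ of spacing $\kappa/(4\sqrt m)$, and normalize its points of norm in $[\frac12,2]$. This is a $\kappa/2$-net of size $(C\sqrt m/\kappa)^m=e^{O(L)}$.

Now let $a^\top\Sigma a<12\lambda$. Since $\hat\Sigma\succeq-e^{-3L}I$,

$$L^{-2}\|P_{U^\perp}a\|^2\ \le\ a^\top\hat\Sigma a+e^{-3L}\ \le\ 13\lambda .$$

So $\|P_{U^\perp}a\|\le\kappa/4$, and some $a^\circ\in N$ has $\|a^\circ-a\|\le\kappa=s/R$. By (2), the event $E=\{|(a^\circ-a)\cdot x|>s\}$ has probability at most $\xi$.

Outside $E$, the inequality $a^\circ\cdot x>s$ implies $f(x)\ge0$. So $J(a^\circ,v')\ge-\xi$ for all $v'$, and $a^\circ$ passes the test.

Next take $v\in N$ with $v\cdot a\le\frac12$. Outside $E$, the region $\{v\cdot x>s,\ a^\circ\cdot x<-s\}$ has $f\le0$ and contains the region in (R3). So $J(v,a^\circ)\le-e^{-L}+2\xi$, and $v$ fails the test.

Hence some vector passes, and every vector that passes has $v\cdot a>\frac12$. ∎

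The algorithm does not know which case holds. The unequal coefficients in its output make this harmless.

**Lemma 5.** *Algorithm 1 uses $O(L^7)$ rounds, and its output satisfies $\|h\|\le1$ and $a\cdot h\ge\gamma$.*

*Proof.* The number of rounds follows from Lemma 2, and the norm bound from Lemma 3. If $a^\top\Sigma a\ge12\lambda$, then $a\cdot h\ge(14\gamma-6\gamma)/2\ge\gamma$. Otherwise Lemmas 3 and 4 give $a\cdot h\ge(3\gamma-e^{-6L})/2\ge\gamma$. ∎

**Proof of Theorem 1.** Lemma 1 applies to every call of Algorithm 1. We show by induction that $\|w_t-w^*\|\le r_t$. The first call has $A=I$, so $w_0\cdot w^*>0$ and $\|w_0-w^*\|\le\sqrt2=r_0$.

For the inductive step, note that $\|w_t+\tau_th_\perp\|\ge1$. Normalizing this vector is therefore projection onto the unit ball, which does not increase its distance to $w^*$.

If $\|w_t-w^*\|<r_t/2$, the new distance is at most $r_t/2+\tau_t\le r_{t+1}$.

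Otherwise write $w^*=w_t\cos\theta+u\sin\theta$, where $u\perp w_t$ is a unit vector and $0<\theta\le\pi/2$. Then

$$\sin\theta=\|w_t-w^*\|\cos(\theta/2)\ge r_t/3 .$$

The target $a$ of the stretched band is proportional to $\tau_tw_t\cos\theta+u\sin\theta$. So $\|a-u\|\le\tau_t/\sin\theta\le\gamma/2$. By Lemma 5, $h\cdot u\ge\gamma/2$, and hence

$$h_\perp\cdot w^*=(h\cdot u)\sin\theta\ge\gamma r_t/6=\tau_t .$$

Therefore

$$\|w_t+\tau_th_\perp-w^*\|^2\ \le\ r_t^2-2\tau_t^2+\tau_t^2\ =\ r_{t+1}^2 .$$

This completes the induction. The output has disagreement at most $C_1\Gamma r_t\le\epsilon$.

**Round and query complexity:** There are $O(\gamma^{-2}\log(2\Gamma/\epsilon))=O(L^{12}\log(2\Gamma/\epsilon))$ calls to Algorithm 1, each with $O(L^7)$ rounds.

To estimate the moments, clip each coordinate of $x$ at $R'=C(L+\log d)$. By (R1), this changes each entry of each moment by at most $\xi/(2d)$. So $O(d^2)$ queries to the band, with tolerance $\xi/(2dR'^2)$, suffice. Step 3 uses $|N|^2=e^{O(L)}$ queries.

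A query to the band is a ratio of two queries to $\tilde D$, which can be made in the same round. The band has mass at least $c\tau_t/\Gamma\ge c\gamma\epsilon/\Gamma^2$ (Appendix A). So tolerance $\epsilon/\mathrm{poly}(d,e^L)$ suffices. ∎

**Proof of Corollary 2.** For part 1, answer each round by empirical averages over a fresh sample, and apply Hoeffding's inequality. Each query is a product of $O(L^7)$ explicit factors, so all queries of a round can be evaluated in polylogarithmic parallel time. The only other nontrivial operation is the spectral decomposition of a symmetric matrix, which can be approximated to high precision in NC (see [13]). An approximate decomposition is an exact decomposition of a nearby matrix, so its error is absorbed in the estimation error. Rounding errors are absorbed in the same way.

For part 2, answer each query by randomized response from fresh users [14].

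For part 3, collect examples in the band by rejection sampling, and request labels only for those. The number and tolerance of the queries to the band depend only on $d$ and $L$. When $\alpha=1$, they do not depend on $\epsilon$. Hoeffding's inequality and a union bound over the rounds give the stated count. ∎

## 4 A Constant Number of Rounds Does Not Work

Under a Gaussian marginal and random classification noise, one round suffices for every $\beta$. It is natural to ask whether, under Massart noise, the number of rounds can at least be made independent of $\beta$. It cannot, even for very weak recovery.

**Theorem 3.** *For every integer $K\ge1$ there is $c_K>0$ such that the following holds as $d\to\infty$. Let $D=N(0,I_d)$ and $\beta=1/d$. Consider any algorithm that makes at most $d^K$ statistical queries of tolerance $d^{-K}$, in at most $c_K\log^{1/3}(1/\beta)$ rounds. Then there are a homogeneous target, Massart noise with parameter $\beta$, and a valid oracle on which the algorithm fails: with probability $1-o(1)$, its output classifier disagrees with the target on a $\frac12-o(1)$ fraction of $D$.*

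**Proof idea** For $r$ rounds we hide orthonormal directions $v_1,\dots,v_{r+1}$. The target is proportional to $v_1+\dots+v_r+rv_{r+1}$, so it is nearly $v_{r+1}$. We design the noise so that, given $v_1,\dots,v_{j-1}$, low-degree statistics reveal only $v_j$.

The noise is built backwards from $j=r$. At step $j$ we cancel the visible trace of $v_{j+1}$ using a region far out along $v_j$, where the sign of the target is already determined. That region has mass $e^{-O(r^2)}$, so the signal there must be $e^{O(r^2)}$ times stronger than the signal it cancels. After $r$ steps, the ratio between the strongest and weakest signal is $e^{O(r^3)}$. Massart noise allows this ratio to be as large as $1/\beta$. Appendix B has the full proof.

## 5 Conclusions

For homogeneous linear separators under nearly log-concave marginals, noise close to $1/2$ costs only polylogarithmically many rounds, and some polylogarithmic cost is necessary.

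The bounds are not tight. At constant accuracy, the right exponent of $\log(1/\beta)$ lies between $1/3$ and $19$. Our sample and label complexities are polynomial, with large constants, and are far above those of the best sequential algorithms [27]. It remains open whether few rounds and nearly optimal label complexity can be achieved together.

## Appendix A: Probability Lemmas for the Stretched Band

Let $P$ be the isotropic log-concave distribution that is within a factor $\Gamma$ of $D$. Its marginal on any $n$-dimensional subspace is again isotropic log-concave [19]. The density $p_n$ of that marginal satisfies the following bounds [18, 20], most of which are collected in [5]:

- (F1) $p_n\le2^{8n}n^{n/2}$, and $p_1\le1$.
- (F2) For $n\le3$, we have $p_n(z)\ge c$ when $\|z\|\le\frac19$, and $p_n(z)\le Ce^{-c\|z\|}$ everywhere.

Two halfspaces at angle $\theta$ disagree on two planar wedges of angle $\theta$. By (F2), these wedges have $P$-mass $O(\theta)$. This gives the constant $C_1$.

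**Proof of Lemma 1.** In this proof $x$ is the original example, $x'=Ax$ is the stretched one, and $B=\{|w\cdot x|\le\tau\}$. By (F1) and (F2), $c\tau\le P(B)\le2\tau$. So $c\tau/\Gamma\le D(B)\le2\Gamma\tau$, and for every event $E$,

$$D(E\mid B)\le C\Gamma^2\,P(E\cap B)/\tau. \tag{4}$$

*(R0).* This holds because $w^*\cdot x=(A^{-1}w^*)\cdot x'$.

*(R1).* On $B$ we have $|v\cdot x'|\le1+|u\cdot x|$, where $u$ is a unit vector orthogonal to $w$ that depends only on $v$. By (F2), $P(B\cap\{|u\cdot x|>t\})\le C\tau e^{-ct}$. Now apply (4), and absorb the factor $C\Gamma^2$ into $e^L$.

*(R2).* The subspace $U$ contains an $m$-dimensional subspace $U'$ orthogonal to $w$, and $P_{U'}x'=P_{U'}x$. A ball of radius $r$ in $U'$ has volume at most $(2\pi e/m)^{m/2}r^m$. Applying (F1) on the span of $U'$ and $w$ gives

$$P\big(B\cap\{\|P_{U'}x\|\le r\}\big)\ \le\ 2\tau\cdot2^{8(m+1)}(m+1)^{\frac{m+1}2}\Big(\frac{2\pi e}m\Big)^{\frac m2}r^m\ \le\ \tau(Cr)^m .$$

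Again (4) finishes the argument.

*(R3).* Let $W=\mathrm{span}(w,v,a)$. Let $Q\subset W$ be the ball of radius $\frac1{200}$ centered at $\frac1{24}\cdot\frac{v-a}{\|v-a\|}$. Since $\|v-a\|\ge1$, every $z\in Q$ satisfies

$$v\cdot z\ge\tfrac1{48}-\tfrac1{200}>2s,\qquad a\cdot z<-2s,\qquad \|z\|\le\tfrac19 .$$

The map $A$ preserves $W$ and $W^\perp$. So the event $E=\{P_Wx'\in Q\}$ equals $\{P_Wx\in A^{-1}Q\}$. The ellipsoid $A^{-1}Q$ lies in the band and in the ball of radius $\frac19$, and its volume is at least $c\tau$. By (F2), $D(E)\ge c\tau/\Gamma$.

By (1), the expectation in (R3) is therefore at least

$$\frac{\beta\,(c\tau/\Gamma)^{1/\alpha}}{2\Gamma\tau}.$$

Since $\tau\ge cL^{-6}\epsilon/\Gamma$, the negative logarithm of this quantity is

$$O_\alpha\Big(1+\log\tfrac\Gamma\beta+(1-\alpha)\log\tfrac1\epsilon+\log L\Big)=O_\alpha\big(L/C_\alpha+\log L\big).$$

This is at most $L$ when $C_\alpha$ is large enough. ∎

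## Appendix B: The Round Lower Bound

All expectations over $x$ and $z$ are standard Gaussian. We write $H_p$ for the orthonormal Hermite polynomials, and $H_\nu$ for their products.

### A class of distributions

For $z\in\mathbb R^{r+1}$, let $b(z)=z_1+\dots+z_r+rz_{r+1}$. Fix $k\ge1$. We say that a function $G(z)$ has *property $\mathcal P_j$* if

$$\mathbb E\big[G(z)\,H_\nu(z_j,\dots,z_{r+1})\ \big|\ z_1,\dots,z_{j-1}\big]=0$$

for every multi-index $\nu$ with $|\nu|\le k$ and $\nu_i>0$ for some $i>j$. Property $\mathcal P_{r+1}$ is vacuous.

**Lemma 6.** *There is a function $F:\mathbb R^{r+1}\to[-1,1]$ that has properties $\mathcal P_1,\dots,\mathcal P_r$ and satisfies $F\cdot\mathrm{sign}(b)\ge e^{-O_k(r^3)}$ everywhere.*

*Proof.* We first build two kinds of functions of one variable.

For an interval $J=[t,t+1]$ and $0\le p\le k$, there is a function $\phi_{J,p}$ supported on $J$ with

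$$\mathbb E[\phi_{J,p}H_{p'}]=\mathbf 1\{p=p'\}\quad(0\le p'\le k),\qquad |\phi_{J,p}|\le C_ke^{t^2}.$$

To see this, consider the functional that maps a polynomial of degree at most $k$ to its $H_p$-coefficient. In $L^2(J,dz)$ it is represented by a polynomial that is $O_k((1+|t|)^k)$ on $J$. Divide that polynomial by the Gaussian density. We abbreviate $\psi_p=\phi_{[0,1],p}$.

Next, for a large constant $\ell=\ell(k)\ge1$, let

$$\omega=\mathbf 1_{[-\ell,\ell]}+\sum_{p=0}^k\mathbb E\big[H_p\,\mathbf 1\{|z|>\ell\}\big]\,\psi_p .$$

Then $\omega$ is supported on $[-\ell,\ell]$ and takes values in $[\frac12,2]$ there. Moreover, $\mathbb E[\omega H_p]=\mathbf 1\{p=0\}$ for $p\le k$.

We now construct $G_{r+1},G_r,\dots,G_1$ so that $G_j$ has properties $\mathcal P_j,\dots,\mathcal P_{r+1}$ and $G_j\cdot\mathrm{sign}(b)\ge1$. Start with $G_{r+1}=\mathrm{sign}(b)$. Given $G_{j+1}$, put $t=2\ell r$ and define the following functions of $z_1,\dots,z_{j-1}$:

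$$\sigma=\mathrm{sign}(z_1+\dots+z_{j-1}),\qquad J=\sigma\cdot[t,t+1],$$

$$c_{p,q}=\mathbb E\big[G_{j+1}\,H_p(z_j)H_q(z_{j+1})\ \big|\ z_1,\dots,z_{j-1}\big].$$

Here $\mathrm{sign}(0)=1$. Note that $|c_{p,q}|\le\|G_{j+1}\|_\infty$. Let $\Lambda=2(k+1)^2C_k^2\,e^{(t+1)^2}\|G_{j+1}\|_\infty$. Set $G_j=G_{j+1}+S$, where

$$S=\Big[\sigma\Lambda\,\mathbf 1_J(z_j)\,\omega(z_{j+1})-\sum_{p=0}^k\sum_{q=1}^kc_{p,q}\,\phi_{J,p}(z_j)\,\psi_q(z_{j+1})\Big]\prod_{i>j+1}\omega(z_i).$$

*Sign.* The double sum has absolute value at most $\Lambda/2$. It vanishes unless $\mathbf 1_J(z_j)\,\omega(z_{j+1})\ge\frac12$. So $\sigma S\ge0$. Where $S\ne0$, we have $\sigma b\ge t-\ell(r-j)-\ell r>0$. Hence $G_j\cdot\mathrm{sign}(b)\ge1$.

*Moments.* Suppose $1\le\nu_i\le k$ for some $i>j+1$. Then the factor $\omega(z_i)$ makes the corresponding conditional moment of $S$ vanish. So $S$, and hence $G_j$, has properties $\mathcal P_{j+1},\dots,\mathcal P_{r+1}$. Averaging $\mathcal P_{j+1}$ over $z_j$ also gives $\mathcal P_j$ for all such $\nu$.

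The remaining polynomials in $\mathcal P_j$ are $H_p(z_j)H_q(z_{j+1})$ with $q\ge1$. For these, $G_{j+1}$ contributes $c_{p,q}$ and $S$ contributes $-c_{p,q}$. So $G_j$ has property $\mathcal P_j$.

*Size.* We have $\|S\|_\infty\le3\Lambda2^r$, so $\|G_j\|_\infty\le e^{O_k(r^2)}\|G_{j+1}\|_\infty$.

The function $F=G_1/\|G_1\|_\infty$ has the required properties. ∎

### Hiding the directions

The next lemma is a second-moment form of the hidden-subspace argument of [10, 12].

**Lemma 7.** *Let $q$ on $\mathbb R^n$ and $G$ on $\mathbb R^m$ have Gaussian $L^2$ norm at most $1$. Suppose $G$ is orthogonal to all polynomials of degree less than $k$, where $k\ge1$. Let $V$ be a uniformly random $n\times m$ matrix with orthonormal columns. Then*

$$\mathbb E_V\Big(\mathbb E_x\big[q(x)\,G(V^\top x)\big]\Big)^2\le(m^2k/n)^{k/4}.$$

*Proof.* Identify the degree-$i$ Hermite component of $q$ isometrically with a symmetric tensor $q_i$. Conditional expectation given $V^\top x$ acts on $q_i$ as $\Pi^{\otimes i}$, where $\Pi=VV^\top$ [16]. By Cauchy–Schwarz, the squared correlation is at most $\sum_{i\ge k}\langle q_i,\Pi^{\otimes i}q_i\rangle$. Since $\Pi^{\otimes i}\preceq\Pi^{\otimes k}\otimes I$, its expectation is at most $\|\mathbb E\,\Pi^{\otimes k}\|$.

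Let $V'$ be an independent copy of $V$, with projection $\Pi'$. Then

$$\|\mathbb E\,\Pi^{\otimes k}\|^2=\|\mathbb E\,(\Pi\Pi')^{\otimes k}\|\le\mathbb E\|V^\top V'\|_F^k\le(m^2k/n)^{k/2}.$$

For the last step, each of the $m^2$ entries of $V^\top V'$ is distributed as a coordinate of a random unit vector. For $k\ge2$, its $k$-th absolute moment is at most $(k/n)^{k/2}$, and Minkowski's inequality applies. For $k=1$, use Jensen's inequality and $\mathbb E\|V^\top V'\|_F^2=m^2/n$. ∎

### Proof of Theorem 3

Let $k=20K$ and $r=\lfloor c_K\log^{1/3}d\rfloor$. Choose $c_K$ small enough that Lemma 6 gives $|F|\ge1/d$. Draw orthonormal vectors $v_1,\dots,v_{r+1}$ uniformly at random, put $z_i=v_i\cdot x$, and let $\mathbb E[y\mid x]=F(z)$. This is Massart noise with parameter $\beta=1/d$ for the target $\mathrm{sign}(b(z))$.

Let $F_j=\mathbb E[F\mid z_1,\dots,z_j]$. Write each query as $q_0(x)+yq_1(x)$, where $|q_1|\le1$. In the *ideal run*, a query in round $j$ receives the answer $\mathbb E[q_0+q_1F_j]$. The queries of round $j$ then depend only on $v_1,\dots,v_{j-1}$ and on the algorithm's random bits. Condition on these.

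The ideal answer differs from the true expectation by $\mathbb E[q_1(F-F_j)]$. Fix $z_1,\dots,z_{j-1}$. As a function of the remaining coordinates, $F-F_j$ has $L^2$ norm at most $1$. By $\mathcal P_j$, it is orthogonal to all polynomials of degree at most $k$.

Apply Lemma 7 in the orthogonal complement of $v_1,\dots,v_{j-1}$, and then Jensen's inequality over $z_1,\dots,z_{j-1}$. For large $d$, the mean squared error of the ideal answer is at most

$$\big(2k(r+1)^2/d\big)^{k/4}\le d^{-4K}.$$

So each ideal answer violates the tolerance with probability at most $d^{-2K}$. All of them are valid except with probability at most $d^{-K}$. Let the oracle return the ideal answer whenever it is valid, and the true expectation otherwise. With probability $1-o(1)$, the real run is the ideal run.

The output $h$ of the ideal run depends only on $v_1,\dots,v_r$ and the random bits. Apply Lemma 7 with $k=m=1$ in the orthogonal complement of $v_1,\dots,v_r$, again followed by Jensen's inequality. It shows that $|\mathbb E[h(x)\,\mathrm{sign}(z_{r+1})]|=o(1)$ with probability $1-o(1)$.

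Finally, $\mathrm{sign}(b)$ and $\mathrm{sign}(z_{r+1})$ differ with probability $\arctan(r^{-1/2})/\pi=o(1)$. So, with probability $1-o(1)$, the classifier $h$ disagrees with the target on a $\frac12-o(1)$ fraction of $D$. By averaging, the same holds for some fixed choice of $v_1,\dots,v_{r+1}$. ∎
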